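# Universal scaling laws for convex losses in the gradient descent training of wide neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Velikanov and Yarotsky derived an explicit asymptotic $L(t)\sim Ct^{-\xi}$ for wide networks trained on the expected quadratic loss. We prove such laws for non-quadratic convex losses, where the evolution is nonlinear. We treat infinitely wide ReLU networks of any depth in the NTK regime, with zero initial output and compactly supported data in $\mathbb R^d$.

For a piecewise smooth target that jumps across a smooth surface, near which the data density is positive and continuous, we obtain $\xi=\frac1{d+1}$ for *every* continuous nonnegative convex loss that vanishes exactly at the label. The same law, with the same coefficient, holds for the training loss on $M$ random samples when $1\ll t\ll M^{1+1/d}$, and fails when $t\gg M^{1+1/d}$. For a Gaussian target with covariance singularity of degree $\beta<d+1$ and a continuous data density, the exponent does depend on the loss. If the loss is a convex function of the error $z$ that is $O(|z|^p)$ and behaves as a multiple of $|z|^p$ near zero, with $p>1$, then $\xi=\frac{p\beta}{2(d+1)+(p-2)\beta}$.

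## 1 Introduction

Most results on the training of neural networks bound the loss, and few determine its leading term. Velikanov and Yarotsky (2021), cited below as VY, found this term for wide networks in the form
$$L(t)\sim Ct^{-\xi}.\tag{1}$$
If the neural tangent kernel (NTK) has a diagonal singularity of degree $\alpha$, they obtain $\xi=\frac1{d+\alpha}$ for discontinuous targets and $\xi=\frac\beta{d+\alpha}$ for Gaussian targets with covariance singularity of degree $\beta$. For ReLU, $\alpha=1$. Their derivation is a formal stationary phase computation with approximate eigenvectors of the evolution operator. It needs the loss to be quadratic, and it replaces the training set by a smooth density.

In the present work we remove the first restriction for both classes of targets, and the second for discontinuous targets. Throughout, the network is infinitely wide and in the NTK regime, its output starts at zero, and the data have compact support.

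- **Discontinuous targets (Theorem 1).** Let the target be piecewise smooth, with a positive continuous data density near the jump. Then (1) holds with $\xi=\frac1{d+\alpha}$ for every continuous nonnegative convex loss that vanishes exactly at the label. No differentiability, curvature or growth condition is needed.
- **Gaussian targets (Theorem 2).** Let $\beta<d+\alpha$ and let the density be continuous. For convex losses of order $p>1$, in the sense of (9), the law (1) holds with $\xi=\frac{p\beta}{2(d+\alpha)+(p-2)\beta}$ and a deterministic coefficient.
- **Finite training sets (Theorem 3).** The law of Theorem 1 holds for the training loss on $M$ samples up to the time scale $M^{1+\alpha/d}$, and not beyond it.

For the expected quadratic loss, the coefficients reduce to those of VY. For other losses they are integrals of constants defined by self-similar model flows, which we do not evaluate in closed form.

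## 2 Related work

The NTK description of wide networks is due to Jacot et al. (2018). Eigenvalue decay rates for deep ReLU kernels were found on the sphere by Bietti and Bach (2021) and on general domains by Li et al. (2023). Velikanov and Yarotsky (2024) proved tight rates for quadratic problems under power-law spectral assumptions. For general convex losses in kernel spaces, upper bounds were given by Lin et al. (2016).

Another line of work derives scaling laws for cross-entropy, mainly in linear softmax models (Liu et al., 2026; Kühn et al., 2026; Tsiolis et al., 2026; Benhaim et al., 2026). The exponent $1/3$ of the first two papers comes from growing logits, a different mechanism from ours (Section 6.3). In the mean field regime, Chizat et al. (2026) prove local polynomial rates for the quadratic loss. We know of no earlier form of Theorems 1 and 2 for non-quadratic losses, or of Theorem 3.

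Our method combines several known ideas. Freezing the kernel at each point and integrating the local answers is the "integrated localization" of VY. Stability of convex gradient flows under Mosco convergence is classical (Attouch, 1984); for varying spaces see Kuwae and Shioya (2003) and Giga et al. (2025). Lemma 1 is a variant of those results. We also use the blow-up method of Fonseca and Müller (1992) and stochastic unfolding (Neukamm and Varga, 2017; Heida et al., 2019).

## 3 Asymptotic evolution of a convex loss

Let $\mu$ be a probability measure with compact support in an open ball $B\subset\mathbb R^d$. Where it has a density, we denote the density by $\mu(x)$. For a target $f$ and a network output $u$, put
$$\mathcal L(u)=\int\ell(u(x),f(x))\,d\mu(x).$$
We call $\ell:\mathbb R^2\to[0,\infty)$ **admissible** if it is continuous, convex in its first argument, and $\ell(u,y)=0$ exactly when $u=y$. Examples are $|u-y|^p$ with $p\ge1$, the Huber and quantile losses, and the excess cross-entropy with soft labels, where $u$ and $y$ are logits.

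In the NTK regime the output evolves by
$$\partial_tu(t,x)=-\int\Theta(x,x')\,\partial_u\ell(u(t,x'),f(x'))\,d\mu(x'),\qquad u(0)=0.\tag{2}$$
This is the gradient flow $\dot u\in-\partial\mathcal L(u)$ in the reproducing kernel Hilbert space $H$ of $\Theta$ on $B$. The latter form defines the evolution also for non-differentiable $\ell$. We study $L(t)=\mathcal L(u(t))$.

We recall standard facts (Brezis, 1973, Ch. III; Ambrosio et al., 2008, Theorem 4.0.4). Let $E\ge0$ be a proper convex lower semicontinuous (lsc) function on a Hilbert space. Its resolvent $J_\lambda v$ is the minimizer of $E+\|\cdot-v\|^2/2\lambda$.

- **(F1)** A unique gradient flow starts from each $v\in\overline{\operatorname{dom}E}$. It equals $\lim_kJ_{t/k}^kv$ and is 1-Lipschitz in $v$.
- **(F2)** The flow from $0$ satisfies $E(u(t))\le E(v)+\|v\|^2/2t$ for all $v$. For $t>0$, its right derivative satisfies $-\dot u(t)\in\partial E(u(t))$ and $\|\dot u(t)\|^2\le2E(u(t/2))/t$.
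- **(F3)** The flow from $v\in\operatorname{dom}E$ satisfies $\|u(t)-J_{t/k}^kv\|^2\le tE(v)/k$.

We write $\Lambda_E(t)$ for the value of $E$ at time $t$ along the flow from $0$.

Our plan is to rescale (2) at the length $\varepsilon$ that training resolves by time $t$, and to let $\varepsilon\to0$ along a sequence. Let $\mathcal H_\varepsilon$ and $\mathcal H$ be separable Hilbert spaces and $\mathcal D\subset\mathcal H$ a dense subspace. Let $I_\varepsilon:\mathcal D\to\mathcal H_\varepsilon$ be linear maps with $\|I_\varepsilon V\|\to\|V\|$. Write $u_\varepsilon\rightharpoonup U$ if $u_\varepsilon$ is bounded and $\langle u_\varepsilon,I_\varepsilon V\rangle\to\langle U,V\rangle$ for all $V\in\mathcal D$. Write $u_\varepsilon\to U$ if also $\|u_\varepsilon\|\to\|U\|$.

**Lemma 1.** *Let $E_\varepsilon,E\ge0$ be convex and lsc, with $0$ in the closures of their domains. Suppose that*

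- **(M1)** *$u_\varepsilon\rightharpoonup U$ implies $\liminf E_\varepsilon(u_\varepsilon)\ge E(U)$, also along subsequences;*
- **(M2)** *every $U$ has a recovery sequence: $z_\varepsilon\to U$ with $\limsup E_\varepsilon(z_\varepsilon)\le E(U)$.*

*Then the flows from $0$ satisfy $u_\varepsilon(1)\to U(1)$, $\limsup\|\dot u_\varepsilon(1)\|<\infty$ and $\Lambda_{E_\varepsilon}(1)\to\Lambda_E(1)$.*

The limit problem will split into independent "cells", indexed by a compact smooth manifold $X$, possibly with boundary. It is built from:

- a continuous function $\mu\ge0$ on $X$;
- a separable Hilbert space $\mathcal X$ with equivalent Hilbert norms $\|\cdot\|_x$ and elements $S_x$, both continuous in $x\in X$;
- a vector space $\mathcal C$ mapped linearly onto a dense subspace of $\mathcal X$;
- convex functions $e_x^0:\mathcal C\to[0,\infty)$, with $e^0_x(g)$ continuous in $x$ for each $g$.

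Let $\mathcal H=L^2(X;\mathcal X)$ with $\|U\|^2=\int\|U_x\|_x^2dx$. With the convention $0\cdot\infty=0$, put
$$e_x(F)=\inf\{\liminf_j e_x^0(g_j):S_x+g_j\to F\},\qquad E(U)=\int_X\mu(x)e_x(U_x)\,dx.$$
For finite sums $G\in C^\infty(X)\otimes\mathcal C$ put $E^0(G)=\int\mu(x)e_x^0(G_x)\,dx$.

**Lemma 2.** *$E$ is convex, lsc and densely defined, and its resolvents act in each cell separately. Moreover:*

*(a) For every $U$ there are $G_j$ with $S+G_j\to U$ and $\limsup E^0(G_j)\le E(U)$.*

*(b) Let $0<\xi<1$. Suppose that for all $x$ and $\lambda>0$ some linear bijection of $\mathcal X$ multiplies $e_x$ by $\lambda^\xi$ and $\|\cdot\|_x^2$ by $\lambda^{\xi-1}$. Then*
$$\Lambda_{e_x}(t)=\Lambda_{e_x}(1)\,t^{-\xi},\qquad\Lambda_E(1)=\int_X\Lambda_{e_x}(1)\,\mu(x)^{1-\xi}dx.$$

Both lemmas are proved in Section A of the supplementary material (SM). Section 4 describes the kernels, Section 5 states the two main laws, and Section 6 extends them.

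## 4 Background

### 4.1 Infinitely wide networks

Consider a fully connected ReLU network with weight and bias scales $\sigma_w,\sigma_b>0$, and put $\gamma=\sigma_w^2/2$. Write the covariance of layer $l$ as $\Sigma^{(l)}(x,x')=r_lr_l'\cos\varphi_l$, where $r_l^2=\Sigma^{(l)}(x,x)$ and $r_l'=r_l(x')$. Then $\Theta^{(1)}=\Sigma^{(1)}=\sigma_w^2\,x\cdot x'+\sigma_b^2$, and (Cho and Saul, 2009; Jacot et al., 2018)
$$\Sigma^{(l+1)}=\tfrac\gamma\pi r_lr_l'\big(\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l\big)+\sigma_b^2,\qquad\Theta^{(l+1)}=\Sigma^{(l+1)}+\tfrac\gamma\pi(\pi-\varphi_l)\Theta^{(l)}.\tag{3}$$
Omitting the bias of the last layer changes nothing below.

### 4.2 Singular integral operators

Fix $\alpha>0$ and put $m=(d+\alpha)/2$. We identify a kernel with its integral operator for Lebesgue measure. Our only assumption on the kernel is the following.

**(K)** $\Theta$ is a real symmetric positive semidefinite kernel, and a classical pseudodifferential operator of order $-2m$ with principal symbol $\widetilde\theta_x(k)>0$. For some $c>0$, $\int w\,\Theta w\ge c\|w\|_{H^{-m}}^2$ for all $w\in C_c^\infty(B)$.

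The symbol $\widetilde\theta_x$ is the Fourier transform of the diagonal singularity, as in VY. It is even and homogeneous of degree $-2m$. The reverse of the inequality in (K) follows from the order of the operator. By duality, $H=H^m(B)$ with equivalent norms. In particular $H\subset C(\overline B)$, and $\langle u,\Theta w\rangle_H=\int uw$ for $w\in C_c^\infty(B)$.

Let $a\in C_c^\infty(B)$, and let $\phi$ be real and smooth with $\nabla\phi\ne0$ on $\operatorname{supp}a$. Then $\lambda^{2m}e^{-i\lambda\phi}\Theta(ae^{i\lambda\phi})=\widetilde\theta_x(\nabla\phi)a+O(1/\lambda)$ in $C^\infty$, uniformly over compact families of such $\phi$ (Hörmander, 1965). Hence
$$\big\|\lambda^{2m}\Theta(ae^{i\lambda\phi})-\widetilde\theta_x(\nabla\phi)\,ae^{i\lambda\phi}\big\|_H\lesssim\lambda^{m-1},\qquad\lambda\ge1.\tag{4}$$

## 5 Asymptotic analysis of wide networks

### 5.1 ReLU kernels and their singularities

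**Proposition 1.** *For every depth $N\ge2$, the kernel $\Theta^{(N)}$ satisfies (K) with $\alpha=1$ and*
$$\widetilde\theta_x(k)=2^d\pi^{\frac{d-3}2}\Gamma\big(\tfrac{d+1}2\big)\sum_{l=1}^{N-1}\frac{\gamma^{N-l}\,\Theta^{(l)}(x,x)}{\sqrt{\det G_l}\,(k^TG_l^{-1}k)^{\frac{d+1}2}},\qquad G_l=\frac{2\gamma^l}{r_l^2}\Big(I-\frac{2\gamma^l}{r_l^2}xx^T\Big).\tag{5}$$
*The covariance $\Sigma^{(N)}$ is a classical operator of order $-d-3$ with positive principal symbol.*

The proof (SM, Section B) completes the singularity recursion of VY.

### 5.2 The loss function

**Scenario 1: a discontinuous target.** Let $\Omega$ be open, with smooth boundary and $\overline\Omega\subset B$. Let $f=f_+$ on $\Omega$ and $f=f_-$ elsewhere, with $f_\pm\in C^\infty(\overline B)$. Assume that $\mu$ has a positive continuous density near $\partial\Omega$; elsewhere it is arbitrary. Let $n_x$ be the inward unit normal. For $d=1$, $dS$ is counting measure.

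Here the cell is a normal line. Let $\dot H^m$ be the space of functions on $\mathbb R$ with finite Sobolev–Slobodeckij seminorm of order $m$, modulo polynomials of degree less than $m$. Normalize it so that $\|F\|^2=\frac1{2\pi}\int|k|^{2m}|\widehat F|^2dk$ on the dense subspace $C_c^\infty$. For $y_\pm\in\mathbb R$ define
$$e(F)=\inf_{\deg P<m}\int_{\mathbb R}\ell\big(F(s)+P(s),y_{\operatorname{sgn}s}\big)\,ds,\qquad c_\ell(y_-,y_+)=\Lambda_e(1).\tag{6}$$

**Theorem 1.** *In Scenario 1, assume (K) and let $\ell$ be admissible. Then, with $\xi=\frac1{d+\alpha}$,*
$$\lim_{t\to\infty}t^\xi L(t)=C:=\int_{\partial\Omega}c_\ell(f_-(x),f_+(x))\,\mu(x)^{1-\xi}\,\widetilde\theta_x(n_x)^{-\xi}\,dS.\tag{7}$$
*The function $c_\ell$ is locally bounded, and is positive exactly when $y_-\ne y_+$. Thus $0<C<\infty$ whenever $f$ has a jump.*

The loss therefore enters only through the scalar factor $c_\ell$. For $\ell=|u-y|^p$, rescaling the amplitude shows that $c_\ell$ is proportional to $|y_+-y_-|^{p-(p-2)\xi}$. For $\ell=\frac12(u-y)^2$, the cell flow is $\widehat F(t,k)=(y_+-y_-)(1-e^{-t|k|^{-2m}})/(ik)$. Hence
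$$c_\ell=\frac{|y_+-y_-|^2}{2\pi}\int_0^\infty e^{-2k^{-2m}}\frac{dk}{k^2}=\frac{|y_+-y_-|^2}{2\pi}\,2^{-\xi}\,\Gamma(1+\xi).\tag{8}$$
This gives the formula of VY, whose squared jump $|\Delta g|^2$ equals $\mu|f_+-f_-|^2$.

**Scenario 2: a Gaussian target.** Let $f$ be a centered Gaussian field with continuous paths. Assume that its covariance $\Sigma$ is a classical operator of order $-d-\beta$, with principal symbol $\widetilde\zeta_x(k)>0$ and $0<\beta<d+\alpha$. By Proposition 1, this includes random ReLU networks ($\beta=3$, $\alpha=1$) when $d\ge3$. Let $\mu$ have a continuous density on $\mathbb R^d$. Let $\ell(u,y)=\rho(u-y)$, where $\rho$ is convex and, for some $1<p<\infty$,
$$0\le\rho(z)\lesssim|z|^p\ \text{ on }\mathbb R,\qquad\rho(z)/|z|^p\to a_\pm>0\ \text{ as }z\to0^\pm.\tag{9}$$
Put $\rho_0(z)=a_{\operatorname{sgn}z}|z|^p$.

Here the cell is a space of stationary fields. Let $W$ be white noise on $\mathbb R^d$, with law $\mathbb P$. Translations of $W$ induce an ergodic unitary group $\tau_z=e^{iz\cdot D}$ on $L^2(\mathbb P)$. Let $W[q]$ be the value at the origin of $q(-i\nabla)W$. It has variance $(2\pi)^{-d}\int|q|^2$, and $\tau_zW[q]=W[e^{iz\cdot k}q]$.

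Let $\mathcal X$ be the completion of $\operatorname{dom}|D|^m$, modulo constants, in the norms $\|\Phi\|_x=\|\widetilde\theta_x(D)^{-1/2}\Phi\|_{L^2(\mathbb P)}$. Fix a radial $\chi\in C_c^\infty(\mathbb R^d)$ equal to 1 near 0, and set
$$S_x=W[\chi\widetilde\zeta_x^{1/2}],\quad N_x=W[(1-\chi)\widetilde\zeta_x^{1/2}],\quad\mathcal C=L^p(\mathbb P)\cap\operatorname{dom}|D|^m,\quad e_x^0(\Phi)=\mathbb E\rho_0(\Phi-N_x).\tag{10}$$
The element $S_x$ exists in $\mathcal X$ because $\beta<2m$, and $N_x$ has finite variance because $\beta>0$. The resulting $e_x$ does not depend on $\chi$. Thus $c(x)=\Lambda_{e_x}(1)$ depends only on $\rho_0$, $\widetilde\theta_x$ and $\widetilde\zeta_x$.

**Theorem 2.** *In Scenario 2, assume (K). Then $c$ is positive and bounded, and as $t\to\infty$,*
$$t^\xi L(t)\to C:=\int c(x)\,\mu(x)^{1-\xi}dx\quad\text{in mean},\qquad\xi=\frac{p\beta}{2(d+\alpha)+(p-2)\beta}.\tag{11}$$

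Convergence in mean is $\mathbb E|t^\xi L(t)-C|\to0$. If $\rho(z)\sim z^2/2$ at zero, the cell flow is $W[(1-e^{-t\widetilde\theta_x})\widetilde\zeta_x^{1/2}]$, and
$$c(x)=\frac1{2(2\pi)^d}\int\widetilde\zeta_xe^{-2\widetilde\theta_x}dk=\frac{2^{-\xi}\Gamma(1+\xi)}{2(2\pi)^d\beta}\int_{|n|=1}\widetilde\zeta_x(n)\,\widetilde\theta_x(n)^{-\xi}dS.$$
So the formula of VY, in which $\widetilde\zeta_x$ absorbs a factor $\mu(x)$, holds unchanged for the Huber and log-cosh losses.

The proofs are in SM, Sections C and D. In both, (4) identifies the limit of the rescaled norm of $H$, and convexity identifies the limit of the loss. No eigenvectors are used.

## 6 Extensions

### 6.1 Finite training sets

Replace $\mu$ in $\mathcal L$ and in (2) by the empirical measure of $M$ independent samples from $\mu$. Let $L_M(t)$ be the resulting training loss.

**Theorem 3.** *Under the assumptions of Theorem 1, let $t,M\to\infty$.*

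*(a) If $t/M^{1+\alpha/d}\to0$, then $t^\xi L_M(t)\to C$ in probability, with $C$ given by (7).*

*(b) If $t/M^{1+\alpha/d}\to\infty$, then $t^\xi\,\mathbb EL_M(t)\to0$.*

The range in (a) is thus optimal, with no logarithmic gap. It ends when the resolved length $t^{-1/(d+\alpha)}$ reaches the sample spacing $M^{-1/d}$.

### 6.2 Finite step size

**Proposition 2.** *Suppose in addition that $\partial_u\ell$ is $\kappa$-Lipschitz in $u$. Then Theorems 1, 2 and 3(a) hold for gradient descent with any fixed step $0<\eta\le(\kappa\sup_B\Theta(x,x))^{-1}$, where $t=k\eta$ after $k$ steps.*

Theorem 3 and Proposition 2 are proved in SM, Section E.

### 6.3 Losses that do not attain their minimum

Theorem 1 does not extend to such losses. Take $f_\pm=\pm1$ and $\ell=\log(1+e^{-yu})$. Let $v$ be smooth, equal to the signed distance near $\partial\Omega$, and of the sign of $f$ elsewhere. Then $\mathcal L(Av)=O(1/A)$, so (F2) with $A=t^{1/3}$ gives $L(t)=O(t^{-1/3})$. This is $o(t^{-1/(d+\alpha)})$ when $d+\alpha>3$. The mechanism is the one described by Liu et al. (2026) and Kühn et al. (2026).

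# Supplementary material

## A Convergence of convex flows

**Proof of Lemma 1.** Approximation by elements of $\mathcal D$ gives the usual rules. Bounded sequences have weakly convergent subsequences, the norm is weakly lsc, and $\langle u_\varepsilon,v_\varepsilon\rangle\to\langle U,V\rangle$ if $u_\varepsilon\rightharpoonup U$ and $v_\varepsilon\to V$.

Let $v_\varepsilon\to V$, and let $w_\varepsilon$ be the resolvent of $E_\varepsilon$ at $v_\varepsilon$. Comparison with a recovery sequence for $J_\lambda V$ gives
$$\limsup\Big[E_\varepsilon(w_\varepsilon)+\tfrac1{2\lambda}\|w_\varepsilon-v_\varepsilon\|^2\Big]\le E(J_\lambda V)+\tfrac1{2\lambda}\|J_\lambda V-V\|^2.$$
So $w_\varepsilon$ is bounded. By (M1), each weak cluster point is the unique minimizer $J_\lambda V$, and $\|w_\varepsilon-v_\varepsilon\|\to\|J_\lambda V-V\|$. Hence $w_\varepsilon\to J_\lambda V$.

Now let $v_\varepsilon$ be a recovery sequence for $V\in\operatorname{dom}E$. Iterated resolvents converge, and the bound (F3) is uniform for small $\varepsilon$. So the flows from $v_\varepsilon$ converge to the flow from $V$. Since $\|V\|$ can be arbitrarily small, (F1) gives $u_\varepsilon(1)\to U(1)$.

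Fact (F2) with $v=v_\varepsilon$ bounds $\|\dot u_\varepsilon(1)\|$. For a recovery sequence $z_\varepsilon$ of $U(1)$,
$$E_\varepsilon(u_\varepsilon(1))\le E_\varepsilon(z_\varepsilon)+\|\dot u_\varepsilon(1)\|\,\|u_\varepsilon(1)-z_\varepsilon\|\le E(U(1))+o(1).$$
The opposite inequality is (M1). ∎

**Proof of Lemma 2.** Put
$$w_\lambda(x,F)=\inf_{g\in\mathcal C}\Big[\mu(x)e^0_x(g)+\tfrac1{2\lambda}\|S_x+g-F\|_x^2\Big].$$
This is the Moreau envelope of $\mu(x)e_x$. It is jointly upper semicontinuous and increases to $\mu(x)e_x(F)$ as $\lambda\downarrow0$, so the integrand of $E$ is measurable. The functional $E$ is convex, lsc by Fatou's lemma, and finite on the dense set of all $S+G$. We claim that
$$\inf_G\Big[E^0(G)+\tfrac1{2\lambda}\|S+G-V\|^2\Big]=\int w_\lambda(x,V_x)\,dx.\tag{A.1}$$

The inequality $\ge$ is clear. For the converse let $V$ be continuous, and take a continuous $\overline w>w_\lambda(\cdot,V)$. Near each point, a single $g$ makes the bracket defining $w_\lambda$ smaller than $\overline w$. By convexity, a smooth partition of unity combines these into one $G$ that does so everywhere. The infimum of $\int\overline w$ is the right side of (A.1). The square roots of both sides are Lipschitz in $V\in\mathcal H$, so (A.1) holds for all $V$.

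Taking $V=U$ and $\lambda\to0$ proves (a) when $E(U)<\infty$. Otherwise (a) is just density.

The minimum of $E+\|\cdot-V\|^2/2\lambda$ lies between the two sides of (A.1). Hence $J_\lambda V$ minimizes in almost every cell. By (F1) the flow also acts cell by cell, and $\Lambda_E(1)=\int\mu(x)\Lambda_{e_x}(\mu(x))\,dx$.

Finally, let $A$ be the bijection in (b). If $F(t)$ is the cell flow from $0$, then so is $AF(\lambda t)$. By uniqueness $\Lambda_{e_x}(t)=\lambda^\xi\Lambda_{e_x}(\lambda t)$, which proves (b). ∎

## B Singularities of ReLU kernels

We prove Proposition 1. The symbol $\succeq$ denotes the positive semidefinite order of kernels.

**The expansion.** The decomposition $z_+=(z+|z|)/2$ gives $\Sigma^{(l+1)}\succeq\frac\gamma2\Sigma^{(l)}$. Since $\sigma_b>0$, all two-point covariance matrices are therefore nonsingular for $x\ne x'$. So $\varphi_l$ is smooth off the diagonal, with values in $(0,\pi)$.

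Write $x'-x=z=\varrho\omega$ with $|\omega|=1$. Let $\mathcal S$ stand for any function smooth in $(x,\varrho,\omega)$ up to $\varrho=0$. Put $\Delta_l=r_l^2+r_l'^2-2\Sigma^{(l)}$. By (3),
$$4r_lr_l'\sin^2\tfrac{\varphi_l}2=\Delta_l-(r_l-r_l')^2,\qquad\Delta_{l+1}=\gamma\Delta_l-\tfrac{2\gamma}\pi r_lr_l'(\sin\varphi_l-\varphi_l\cos\varphi_l).\tag{B.1}$$
The quantity $r_l^2-2\gamma^l|x|^2$ is a positive constant. Hence $G_l=(2\gamma^lI-\nabla r_l\nabla r_l^T)/r_l^2$ is positive definite. Starting from $\Delta_1=2\gamma\varrho^2$, (B.1) gives by induction
$$\Delta_l=2\gamma^l\varrho^2+\varrho^3\mathcal S,\qquad\varphi_l=\sqrt{z^TG_lz}+\varrho^2\mathcal S.$$
Substitution in (3) yields
$$\Theta^{(N)}=(\text{smooth})-\frac1\pi\sum_{l<N}\gamma^{N-l}\Theta^{(l)}(x,x)\sqrt{z^TG_lz}+\varrho^2\mathcal S.$$

Taylor's formula in $\varrho$ expands this kernel into homogeneous functions of $z$, with remainders of arbitrarily high smoothness. Such a kernel is a classical operator, and its symbol is the termwise Fourier transform (Taylor, 1996, Ch. 7, §2). The transform of $|z|$ is $-2^d\pi^{(d-1)/2}\Gamma(\frac{d+1}2)|k|^{-d-1}$, and a linear change of variables gives (5).

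Likewise, by (B.1), $\Sigma^{(N)}$ is a smooth function plus a positive combination of the terms $(z^TG_lz)^{3/2}$, plus $\varrho^4\mathcal S$. The transform of $|z|^3$ is a positive multiple of $|k|^{-d-3}$. This proves the claim on the covariance.

**The lower bound.** The kernel $(\pi-\varphi_l)/2\pi-1/4$ is the covariance of the indicators that a neuron of layer $l$ is active. By the Schur product theorem, $\Theta^{(l+1)}\succeq\frac\gamma2\Theta^{(l)}$ and $\Theta^{(2)}\succeq\frac\gamma\pi\sigma_b^2(\pi-\varphi_1)$.

A first-layer neuron is active on a half-space $\{\omega\cdot x>b\}$, and $(\omega,b)$ has a positive continuous density. Let $B\subset\{|x|<R\}$ and $w\in C_c^\infty(B)$, and put $g_\omega(b)=\int_{\omega\cdot x>b}w$. Since $g_\omega'$ is supported in $[-R,R]$,
$$\int w\,\Theta^{(N)}w\gtrsim\int\|g_\omega\|^2_{L^2(-R-1,R+1)}d\omega\gtrsim\int\|g_\omega'\|^2_{H^{-1}(\mathbb R)}d\omega\gtrsim\int\frac{|\widehat w(k)|^2dk}{|k|^{d-1}(1+|k|^2)}.$$
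The last step is the Fourier slice theorem. The final integral dominates $\|w\|^2_{H^{-(d+1)/2}}$. ∎

## C Scenario 1: a discontinuous target

### C.1 The cell problem

By convexity and continuity, uniformly for $y$ in a compact set,
$$\ell(y+z,y)\gtrsim|z|\quad\text{for }|z|\ge1.\tag{C.1}$$
Since $m>1/2$, the Poincaré inequality and Rellich's theorem give the following. A sequence of functions bounded in $\dot H^m$ and in $L^1(-1,1)$ has a subsequence that converges locally uniformly and weakly in $\dot H^m$, to the same limit. With (C.1) and Fatou's lemma, this shows that the convex functional $e$ of (6) is lsc.

Fix a smooth $h$ with $h(s)=\operatorname{sgn}s$ for $|s|\ge1$, and put $S=\frac{y_++y_-}2+\frac{y_+-y_-}2h$. We show that a function $F$ with finite seminorm and finite integral $\int\ell(F,y_{\operatorname{sgn}s})$ can be approximated in $\dot H^m$ from $S+C_c^\infty$, with no increase of this integral in the limit.

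Let $G=F-S$, and let $0\le\chi_0\le1$ be a smooth cutoff equal to 1 on $[-1,1]$. By (C.1), $\int_{-R}^R|G|\lesssim R$ for $R\ge1$. The Poincaré inequality for $G(R\,\cdot)$ then gives
$$\|\chi_0(\cdot/R)G\|\lesssim\|G\|+R^{1/2-m}.$$
So $F_R=S+\chi_0(\cdot/R)G$ converges weakly to $F$. By convexity, $\ell(F_R,y_{\operatorname{sgn}s})\le\ell(F,y_{\operatorname{sgn}s})$ pointwise. By Mazur's lemma, convex combinations of the $F_R$ converge strongly, and they obey the same bound. Mollifying their compactly supported parts finishes the approximation.

Put $\theta(x)=\widetilde\theta_x(n_x)$. We apply Lemma 2 with $X=\partial\Omega$, $y_\pm=f_\pm(x)$ and
$$\mathcal X=\dot H^m,\quad\|F\|_x^2=\|F\|^2/\theta(x),\quad\mathcal C=C_c^\infty(\mathbb R),\quad e_x^0(g)=\int\ell(S_x+g,f_{\operatorname{sgn}s}(x))\,ds.$$
The lower semicontinuity and the approximation just proved show that $e_x$ is the functional (6).

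The dilation $F\mapsto F(\cdot/\lambda)$ multiplies $e$ by $\lambda$ and the squared norm by $\lambda^{1-2m}$. So Lemma 2(b) applies with $\xi=1/2m$. The weight $1/\theta(x)$ speeds up time by the factor $\theta(x)$. Hence $\Lambda_E(1)$ is the constant $C$ in (7).

Fact (F2) with $v=S$ shows that $c_\ell$ is locally bounded, and that it vanishes if $y_-=y_+$. If $c_\ell=0$, then $\Lambda_e(t)=0$ for all $t>0$, and lower semicontinuity gives $e(0)=0$. But for $y_-\ne y_+$ every polynomial has infinite loss, so $e(0)=\infty$. Thus $c_\ell>0$ in that case.

### C.2 Localization of the norm

Let $\sigma$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and let $\Pi$ be the nearest-point projection. Choose $\delta>0$ so that $(\Pi,\sigma)$ are smooth coordinates on the tube $\{|\sigma|\le2\delta\}\subset B$ and $\mu$ has a positive continuous density there. Write $dz=j\,dS\,d\sigma$. Take $\chi_1\in C_c^\infty(-2\delta,2\delta)$ equal to 1 on $[-\delta,\delta]$.

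Let $\mathcal H_\varepsilon$ be $H$ with the norm $\|u\|_\varepsilon=\varepsilon^{m-1/2}\|u\|_H$. Define $T_\varepsilon:\mathcal H_\varepsilon\to\mathcal H$ by
$$(T_\varepsilon u)_x(s)=\chi_1(\varepsilon s)\,u(x+\varepsilon sn_x).$$
The map $T_1$ is bounded because $H=H^m(B)$. By scaling, $\|T_\varepsilon\|=\|T_1\|$ and $T_\varepsilon^*V=T_1^*[V(\cdot/\varepsilon)]$, where the dilation acts on $s$.

**Lemma 3.** *For $a\in C^\infty(\overline B)$ and $g\in C_c^\infty(\mathbb R)+\mathbb Rh$,*
$$\|a\,g(\sigma/\varepsilon)-T_\varepsilon^*(a|_{\partial\Omega}\otimes g)\|_\varepsilon\to0.$$

*Proof.* Let $v\in C_c^\infty(-\delta,\delta)$ and $b=\chi_1(\sigma)\,j^{-1}\,(a/\theta)\circ\Pi$. Then $\langle T_1u,a\otimes v\rangle=\int u\,b\,(|\partial_s|^{2m}v)(\sigma)\,dz$, and so
$$T_1^*(a\otimes v)=\frac1{2\pi}\int\widehat v(k)\,|k|^{2m}\Theta(be^{ik\sigma})\,dk.$$
For $|k|\ge1$ apply (4) with $\phi=\pm\sigma$, extended smoothly outside the tube. For $|k|\le1$ both terms in (4) are bounded. The function $a-\widetilde\theta_z(\nabla\sigma)b$ vanishes on $\partial\Omega$, so in the tube it is a smooth multiple of $\sigma$. Therefore
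$$\|a\,v(\sigma)-T_1^*(a\otimes v)\|_H\lesssim\int|\widehat v|(1+|k|)^{m-1}dk+\|sv\|_{H^m}\lesssim\|v\|_{H^{m-1/3}}+\|sv\|_{H^m}.$$
For $v=g(\cdot/\varepsilon)$ with $g\in C_c^\infty$, the right side is $O(\varepsilon^{1/2-m}\varepsilon^{1/3})$. This proves the lemma for such $g$.

For $h$, put $g_0=h-h(\cdot/2)\in C_c^\infty$ and choose $K$ with $2^K\varepsilon\in[\delta/2,\delta)$. Then
$$h(s/\varepsilon)=h\big(s/(2^K\varepsilon)\big)+\sum_{0\le i<K}g_0\big(s/(2^i\varepsilon)\big).$$
The first term contributes $O(1)$ in $H$. So the total error in $\|\cdot\|_\varepsilon$ is
$$\lesssim\varepsilon^{m-1/2}+\sum_{0\le i<K}2^{-i(m-1/2)}(2^i\varepsilon)^{1/3},$$
which tends to 0 by dominated convergence. ∎

Let $V=\sum a_i\otimes g_i$ with $g_i\in C_c^\infty$. Extend each $a_i$ to be constant along normals near $\partial\Omega$, and put $V^\varepsilon=\sum a_ig_i(\sigma/\varepsilon)$. For small $\varepsilon$ we have $T_\varepsilon V^\varepsilon=V$, so
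$$\|T_\varepsilon^*V\|^2=\langle V,T_\varepsilon V^\varepsilon\rangle+o(1)\to\|V\|^2.$$
By density and uniform boundedness, this holds for all $V\in\mathcal H$. We take $I_\varepsilon=T_\varepsilon^*$.

### C.3 The rescaled loss and the recovery sequences

To cover finite training sets as well, we allow the data measure to be some $\mu_\varepsilon$ with the following properties.

- **(D1)** The image of $\varepsilon^{-1}\mu_\varepsilon$, restricted to the tube, under $z\mapsto(\Pi z,\sigma(z)/\varepsilon)$ converges vaguely to $\mu(x)\,dS\,ds$.
- **(D2)** For almost every $x\in\partial\Omega$, the image $\nu_{\varepsilon,x}$ of $\varepsilon^{-d}\mu_\varepsilon$ under $z\mapsto(z-x)/\varepsilon$ converges vaguely to $\mu(x)\,dz$.

Both hold for $\mu_\varepsilon=\mu$. Put $E_\varepsilon(u)=\varepsilon^{-1}\int\ell(u,f)\,d\mu_\varepsilon$. Its flow in $\mathcal H_\varepsilon$ is (2) with time sped up by $\varepsilon^{-2m}$. Hence $\Lambda_{E_\varepsilon}(1)=t^\xi L(t)$ at $t=\varepsilon^{-2m}$. By Lemma 1, it remains to check (M1) and (M2).

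For $G\in C^\infty(\partial\Omega)\otimes C_c^\infty(\mathbb R)$ put
$$f^\varepsilon=\tfrac{f_++f_-}2+\tfrac{f_+-f_-}2h(\sigma/\varepsilon),\qquad z_\varepsilon=f^\varepsilon+G^\varepsilon.$$
A fixed smooth function has norm $O(\varepsilon^{m-1/2})$, so $z_\varepsilon\to S+G$ by Lemma 3. Outside a layer of width $O(\varepsilon)$ we have $z_\varepsilon=f$. Inside it, $z_\varepsilon=(S+G)_{\Pi z}(\sigma/\varepsilon)+O(\varepsilon)$ and $f=f_\pm(\Pi z)+O(\varepsilon)$. The limit measure in (D1) does not charge $\{s=0\}$, so $E_\varepsilon(z_\varepsilon)\to E^0(G)$. Lemma 2(a) and a diagonal choice give (M2).

### C.4 The lower bound

Let $u_\varepsilon\rightharpoonup U$, so that $T_\varepsilon u_\varepsilon\rightharpoonup U$ in $\mathcal H$. Extend $u_\varepsilon$ to $H^m(\mathbb R^d)$ by a bounded extension operator.

Choose a radial $\omega\in C_c(\mathbb R^d)$ with $\omega\ge0$, $\omega(0)>0$ and integral 1 over hyperplanes through the origin. Put $\omega_\varepsilon=\varepsilon^{1-d}\omega(\cdot/\varepsilon)$. For $x\in\partial\Omega$ define
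$$F_{\varepsilon,x}=\int_{\partial\Omega}\omega_\varepsilon(y-x)(T_\varepsilon u_\varepsilon)_y\,dS(y),\qquad\mathcal E_\varepsilon(x)=\frac1\varepsilon\int_{|\sigma|<\delta}\omega_\varepsilon(\Pi z-x)\,\ell(u_\varepsilon,f)\,d\mu_\varepsilon(z),$$
$$Q_\varepsilon(x)=\|F_{\varepsilon,x}\|_x^2+\sum_{R=1}^\infty2^{-R}\,|u_\varepsilon(x+\varepsilon\,\cdot)|^2_{m,R}.$$
Here $|\cdot|_{m,R}$ is the seminorm of order $m$ on the ball of radius $R$ about 0.

The kernels $\omega_\varepsilon$ form an approximate identity on $\partial\Omega$. Hence
$$F_\varepsilon\rightharpoonup U,\qquad\int\mathcal E_\varepsilon\,dS\le(1+o(1))E_\varepsilon(u_\varepsilon).$$
Scaling and Fubini's theorem give $\int|u_\varepsilon(x+\varepsilon\,\cdot)|^2_{m,R}\,dS\lesssim R^{d-1}\|u_\varepsilon\|_\varepsilon^2$. So $\int Q_\varepsilon\,dS$ is bounded.

**Claim.** *Let $x$ satisfy (D2). Any subsequence along which $\mathcal E_\varepsilon(x)$ and $Q_\varepsilon(x)$ are bounded has a further subsequence along which $F_{\varepsilon,x}\rightharpoonup F$ in $\mathcal X$ and $\liminf\mathcal E_\varepsilon(x)\ge\mu(x)e_x(F)$.*

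*Proof.* Put $v_\varepsilon=u_\varepsilon(x+\varepsilon\,\cdot)$. Since $m>d/2$, there are polynomials $P_\varepsilon$ of degree less than $m$ such that $v_\varepsilon-P_\varepsilon$ is precompact for locally uniform convergence on $\mathbb R^d$.

By (C.1) and the bound on $\mathcal E_\varepsilon(x)$, the integrals of $|P_\varepsilon|$ against $\nu_{\varepsilon,x}$ over a small fixed ball are bounded. It follows that the $P_\varepsilon$ are bounded. Otherwise, by (D2), a normalized subsequence would tend to a nonzero polynomial vanishing on that ball. Thus a subsequence of $v_\varepsilon$ converges locally uniformly to some $v$.

Along it, $F_{\varepsilon,x}$ converges locally uniformly to
$$F(s)=\int_{n_x^\perp}\omega(z')\,v(z'+sn_x)\,dz'.$$
Being bounded in $\mathcal X$, it also converges weakly to $F$. In the rescaled variables, the nonnegative integrand of $\mathcal E_\varepsilon(x)$ converges locally uniformly off the tangent hyperplane. By (D2) and then Jensen's inequality,
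$$\liminf\mathcal E_\varepsilon(x)\ge\mu(x)\iint\omega(z')\,\ell\big(v(z'+sn_x),f_{\operatorname{sgn}s}(x)\big)\,dz'ds\ge\mu(x)e_x(F).\qquad∎$$

The subsequence depends on $x$, so we integrate the claim by means of a supporting affine function. Let $U^\lambda=J_\lambda U$ and $V=(U-U^\lambda)/\lambda$. By Lemma 2, $V_x$ is a subgradient of $\mu(x)e_x$ at $U_x^\lambda$ for almost every $x$. For $r>0$ and almost every $x$,
$$\liminf_\varepsilon\big[\mathcal E_\varepsilon(x)-\langle V_x,F_{\varepsilon,x}-U_x^\lambda\rangle_x+rQ_\varepsilon(x)\big]\ge\mu(x)e_x(U_x^\lambda).$$
Indeed, if the bracket is bounded above along a subsequence, then so are $\mathcal E_\varepsilon(x)$ and $Q_\varepsilon(x)$, and the claim applies.

The bracket is bounded below by the integrable function $\langle V_x,U_x^\lambda\rangle_x-\|V_x\|_x^2/4r$. Fatou's lemma gives
$$\liminf E_\varepsilon(u_\varepsilon)+O(r)\ge E(U^\lambda)+\langle V,U-U^\lambda\rangle\ge E(U^\lambda).$$
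Let $r\to0$ and then $\lambda\to0$. Since $E$ is densely defined, $U^\lambda\to U$, and lower semicontinuity gives (M1). This proves Theorem 1. ∎

## D Scenario 2: a Gaussian target

### D.1 The cell problem

Put $q_j(k)=\chi(k/j)-\chi(jk)$. The operators $q_j(D)$ are integrals of the translations $\tau_z$ against functions with uniformly bounded $L^1$ norms. So they are uniformly bounded on $L^r(\mathbb P)$ for $1\le r\le\infty$. By the spectral theorem, ergodicity and interpolation,
$$q_j(D)\Phi\to\Phi-\mathbb E\Phi\ \text{ in }L^p(\mathbb P),\qquad q_j(D)F\to F\ \text{ in }\mathcal X,\tag{D.1}$$
for all $\Phi\in L^p(\mathbb P)$ and $F\in\mathcal X$. Each $q_j(D)$ maps $\mathcal X$ boundedly into $\operatorname{dom}|D|^m$. The space $\mathcal C$ contains $q_j(D)L^\infty$, so it is dense in $\mathcal X$. We apply Lemma 2 with $X=\overline B$ and the data (10).

Dilation of the white noise by $\lambda$, followed by multiplication by $\lambda^{\beta/2}$, maps $W[q]$ to $W[\lambda^{(d+\beta)/2}q(\lambda\,\cdot)]$. Its effect on $S_x$ and $N_x$ is only to change $\chi$. Hence it multiplies $e_x$ by $\lambda^{p\beta/2}$ and the squared norm by $\lambda^{\beta-2m}$. Lemma 2(b) applies with the exponent in (11), and $\Lambda_E(1)=C$.

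The function $c$ is bounded by (F2) with $v=S_x$. If $c(x)=0$, then $e_x(0)=0$ as in Section C.1. So there are $\Phi_i$ with $S_x+\Phi_i\to0$ in $\mathcal X$ and $\Phi_i\to N_x$ in $L^p$. Applying $q_j(D)$ gives $W[q_j\widetilde\zeta_x^{1/2}]=0$ for all $j$, which is false. Hence $c(x)>0$.

### D.2 Localization of the norm

Let $\mathcal H_\varepsilon=L^2(\mathbb P;H)$, with $\|u\|_\varepsilon^2=\varepsilon^{2m}\mathbb E\|u\|_H^2$. Give $\operatorname{dom}|D|^m$ the graph norm. For $V\in C_c^\infty(B;\operatorname{dom}|D|^m)$ put
$$(I_\varepsilon V)(x)=\tau_{x/\varepsilon}V_x.$$
Take the Fourier transform of $V$ in $x$, with dual variable $k'$, and let $k$ be the spectral variable of $D$. The inequality $\varepsilon+|\varepsilon k'+k|\le(1+|k'|)(\varepsilon+|k|)$ gives
$$\|I_\varepsilon V\|_\varepsilon\lesssim\|(\varepsilon+|D|)^mV\|_{H^m(\mathbb R^d;L^2(\mathbb P))}.\tag{D.2}$$
In particular, the mean $\mathbb EV_x$ contributes only $O(\varepsilon^m)$. Let $\mathcal D$ consist of the $V$ with zero mean.

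Suppose that $a\in C_c^\infty(B)$ and that $\Phi$ has $D$-spectrum in a compact subset of $\mathbb R^d\setminus\{0\}$. Put $V_x=a(x)\widetilde\theta_x(D)\Phi$. Square (4) with $\phi=k\cdot x$ and $\lambda=1/\varepsilon$, and integrate against the spectral measure of $\Phi$. This gives $\|I_\varepsilon V-\varepsilon^{-2m}\Theta(a\,\tau_{\cdot/\varepsilon}\Phi)\|_\varepsilon=O(\varepsilon)$. Therefore
$$\langle u,I_\varepsilon V\rangle_\varepsilon=\int a(x)\,\mathbb E\big[\Phi\,\tau_{-x/\varepsilon}u(x)\big]dx+O(\varepsilon)\|u\|_\varepsilon.\tag{D.3}$$
It follows that $\langle I_\varepsilon V',I_\varepsilon V\rangle_\varepsilon\to\langle V',V\rangle$ for every $V'\in\mathcal D$.

Sums of these special $V$ are dense in $\mathcal D$ for the norm of $H^m(\mathbb R^d;\operatorname{dom}|D|^m)$. To see this, replace $V$ by $q_j(D)V$ and approximate $\widetilde\theta_x(D)^{-1}q_j(D)V_x$ by finite sums $\sum a_i(x)\Phi_i$ with spectrum in $\operatorname{supp}q_j$. By (D.2), $\|I_\varepsilon V\|_\varepsilon\to\|V\|$ on all of $\mathcal D$.

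### D.3 Representation of the target

On $B$, the field $f$ has the law of $x\mapsto\tau_xW[b(x,\cdot)]$, where $b$ is a classical symbol of order $-(d+\beta)/2$ with principal part $\widetilde\zeta_x^{1/2}$.

To construct $b$, place $\overline B$ in a large torus and take a cutoff $\psi_1$ equal to 1 near $\overline B$. The operator
$$\psi_1\Sigma\psi_1+(1-\psi_1)(1-\Delta)^{-(d+\beta)/2}(1-\psi_1)$$
is classical, elliptic and nonnegative. Its square root is classical, with the square root of the principal symbol (Seeley, 1967). Here the finite-dimensional smooth null space is handled by adding and then subtracting its projection. Lift the kernel of the square root to $\mathbb R^d$ in the second variable. Multiply it by a cutoff in that variable which equals 1 near $\overline B$ and whose squared periodic translates sum to 1. The resulting real kernel $A$ satisfies $\int A(x,y)A(x',y)\,dy=\Sigma(x,x')$ for $x,x'$ near $\overline B$. We let $b$ be its symbol.

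Put $b_\varepsilon(x,k)=\varepsilon^{-(d+\beta)/2}b(x,k/\varepsilon)$. Theorem 2 concerns only the law of $L(t)$ at each $t$. So for each $\varepsilon$ we may realize the target as
$$\varepsilon^{-\beta/2}f(x)=\tau_{x/\varepsilon}W[b_\varepsilon(x,\cdot)].$$
The function $b_\varepsilon$ and its $x$-derivatives are $O((\varepsilon+|k|)^{-(d+\beta)/2})$. They converge to $\widetilde\zeta_x^{1/2}$ and its derivatives, locally uniformly in $k\ne0$.

Take $\psi\in C_c^\infty(B)$ with $0\le\psi\le1$ and $\psi=1$ on $\operatorname{supp}\mu$. Put
$$f^\varepsilon=I_\varepsilon(\psi W[\chi b_\varepsilon]),\qquad N_x^\varepsilon=W[(1-\chi)b_\varepsilon(x,\cdot)].$$
The Gaussian variables $N_x^\varepsilon$ converge to $N_x$ in $L^2$, hence in $L^p$, uniformly in $x$. By (D.2), the frequencies $|k|\lesssim r$ contribute $O((\varepsilon+r)^{m-\beta/2})$ to $\|f^\varepsilon\|_\varepsilon$. The remaining part of $\psi W[\chi b_\varepsilon]$ converges in $C_c^\infty(B;\operatorname{dom}|D|^m)$. Letting $r\to0$ gives $f^\varepsilon\to\psi S$.

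Let $\rho_\varepsilon(z)=\varepsilon^{-p\beta/2}\rho(\varepsilon^{\beta/2}z)$ and define
$$E_\varepsilon(u)=\mathbb E\int\rho_\varepsilon(u-\varepsilon^{-\beta/2}f)\,d\mu=\mathbb E\int\rho_\varepsilon(R^\varepsilon_x)\,d\mu,\qquad R_x^\varepsilon=\tau_{-x/\varepsilon}(u-f^\varepsilon)(x)-N_x^\varepsilon.$$
The resolvents of $E_\varepsilon$ act on each realization separately, and so does its flow. The flow at time 1 is therefore $\varepsilon^{-\beta/2}$ times the solution of (2) at time
$$t=\varepsilon^{-(2m-\beta+p\beta/2)}.$$
Its loss, before taking the expectation, is $Y_\varepsilon=\varepsilon^{-p\beta/2}L(t)=t^\xi L(t)$.

### D.4 Convergence

**Recovery sequences.** For $G\in C^\infty(\overline B)\otimes\mathcal C$ put $z_\varepsilon=f^\varepsilon+I_\varepsilon(\psi G)$. Then $z_\varepsilon\to\psi(S+G)$, and $R^\varepsilon=G-N^\varepsilon$ on $\operatorname{supp}\mu$. By (9), $\rho_\varepsilon\to\rho_0$ locally uniformly and $\rho_\varepsilon(z)\lesssim|z|^p$. Hence
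$$\rho_\varepsilon(G-N^\varepsilon)\to\rho_0(G-N)\quad\text{in }L^1(\mu\otimes\mathbb P),\tag{D.4}$$
and $E_\varepsilon(z_\varepsilon)\to E^0(G)$. Letting $\psi\uparrow1$ on $B$ and using Lemma 2(a) gives (M2).

**The lower bound.** Let $u_\varepsilon\rightharpoonup U$. We may assume that $E_\varepsilon(u_\varepsilon)$ has a finite limit. Let $\rho_0^K$ equal $\rho_0$ on $[-K,K]$ and continue along its tangent lines outside. By (9), convexity and $p>1$, for any $K,r>0$ we have $\rho_\varepsilon\ge(1-r)\rho_0^K$ on $\mathbb R$ once $\varepsilon$ is small.

Since $\rho_0^K(z)\gtrsim K^{p-1}|z|$ for $|z|\ge K$, the residuals $R^\varepsilon$ are uniformly integrable. A subsequence converges weakly in $L^1(\mu\otimes\mathbb P)$ to some $R$. Weak lower semicontinuity for $\rho_0^K$, followed by $K\to\infty$ and $r\to0$, gives
$$\int\mathbb E\rho_0(R_x)\,d\mu\le\lim E_\varepsilon(u_\varepsilon).$$
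In particular, $R_x\in L^p(\mathbb P)$ for $\mu$-almost every $x$.

Apply (D.3) to $u_\varepsilon-f^\varepsilon$, with $a\in C_c^\infty(\{\mu>0\})$ and $\Phi=q_j(D)\Psi$, where $\Psi\in L^\infty(\mathbb P)$. In the limit we obtain, for $\mu$-almost every $x$ and all $j$,
$$q_j(D)(R_x+N_x)=q_j(D)(U_x-S_x).$$
Hence $\Phi_j=q_j(D)(R_x+N_x)+\mathbb ER_x$ belongs to $\mathcal C$. By (D.1), $S_x+\Phi_j\to U_x$ in $\mathcal X$ and $\Phi_j-N_x\to R_x$ in $L^p$. Thus $e_x(U_x)\le\mathbb E\rho_0(R_x)$, which proves (M1). Lemma 1 now gives $\mathbb EY_\varepsilon\to C$.

**Concentration.** Given $r>0$, choose $G$ and $\psi$ with $\|\psi(S+G)-U(1)\|<r$ and $E^0(G)<C+r$. The random loss of the corresponding $z_\varepsilon$ is
$$Z_\varepsilon=\int\tau_{x/\varepsilon}\,\rho_\varepsilon(G_x-N_x^\varepsilon)\,\mu(x)\,dx.$$
It converges to $E^0(G)$ in $L^1(\mathbb P)$. To see this, use (D.4), approximate $\mu(x)\rho_0(G_x-N_x)$ by a function of $x$ that is constant on small cubes, and apply the mean ergodic theorem on each cube.

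Apply the subgradient inequality at $u_\varepsilon(1)$ to the element that equals $z_\varepsilon$ on the event $\{Y_\varepsilon>Z_\varepsilon\}$ and $u_\varepsilon(1)$ elsewhere. It gives
$$\mathbb E(Y_\varepsilon-Z_\varepsilon)_+\le\|\dot u_\varepsilon(1)\|_\varepsilon\,\|u_\varepsilon(1)-z_\varepsilon\|_\varepsilon.$$
By Lemma 1, $\limsup\mathbb E(Y_\varepsilon-C)_+=O(r)$. Since $r$ is arbitrary and $\mathbb EY_\varepsilon\to C$, we get $\mathbb E|Y_\varepsilon-C|\to0$. This proves Theorem 2. ∎

## E Extensions

**Proof of Theorem 3(a).** Let $\varepsilon=t^{-1/2m}$, and let $\mu_\varepsilon$ be the empirical measure. The hypothesis says that $M\varepsilon^d\to\infty$.

Integrate a continuous compactly supported function against the measures in (D1) or (D2). The expectation has the required limit. The variance is $O(1/(M\varepsilon))$ or $O(1/(M\varepsilon^d))$, respectively, uniformly in $x$. Countably many test functions determine vague convergence. By Fubini's theorem, every subsequence therefore has a further subsequence along which (D1) and (D2) hold almost surely. Along it, Section C gives $t^\xi L_M(t)\to C$ almost surely. This implies convergence in probability. ∎

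**Proof of Theorem 3(b).** Put $\varepsilon_0=M^{-1/d}$ and $K=t\varepsilon_0^{2m}\to\infty$, so that $t^{-\xi}=\varepsilon_0K^{-\xi}$. The function $f^{\varepsilon_0}$ of Section C.3 is uniformly bounded and satisfies $\|f^{\varepsilon_0}\|_H^2\lesssim\varepsilon_0^{1-2m}$. It fits all samples outside the layer $\{|\sigma|<\varepsilon_0\}$.

For a sample $x_i$ in the layer, let $r_i=\frac12\min(\varepsilon_0,\min_{j\ne i}|x_i-x_j|)$. If $r_i^{-\alpha}/t\le1/M$, add a smooth bump of radius $r_i$ that corrects the value at $x_i$. Its squared norm is $O(r_i^{-\alpha})$. Each uncorrected sample contributes $O(1/M)$ to the loss.

The bumps have disjoint supports. So the squared Sobolev–Slobodeckij norm of their sum is at most twice the sum of their squared norms. By (F2),
$$L_M(t)\lesssim\frac{\varepsilon_0}K+\sum_{x_i\text{ in the layer}}\min\Big(\frac1M,\frac{r_i^{-\alpha}}t\Big).$$
Choose $\vartheta$ with $\xi<\vartheta<\min(1,d/\alpha)$. Each minimum is at most $M^{-1}K^{-\vartheta}(\varepsilon_0/r_i)^{\alpha\vartheta}$. For $x_i$ in the layer, $\Pr(r_i<r\mid x_i)\lesssim(r/\varepsilon_0)^d$, so the last factor has bounded conditional expectation. The layer contains $O(M\varepsilon_0)$ samples on average. Hence $\mathbb EL_M(t)\lesssim\varepsilon_0K^{-\vartheta}=o(t^{-\xi})$. ∎

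**Proof of Proposition 2.** The gradient of $\mathcal L$ in $H$ is $1/\eta$-Lipschitz, also for an empirical measure. Let $u_{k+1}=u_k-\eta g_k$, with $u_0=0$ and $g_k=\nabla\mathcal L(u_k)$. Let $\overline u(t)$ be the linear interpolation of the iterates.

For $t\in[k\eta,(k+1)\eta]$ put $\Delta=g_k-\nabla\mathcal L(u(t))$. Cocoercivity of the gradient gives
$$\tfrac12\tfrac d{dt}\|\overline u-u\|^2\le-\eta\|\Delta\|^2+\eta\|\Delta\|\,\|g_k\|\le\tfrac\eta4\|g_k\|^2.$$
Since $\mathcal L(u_{k+1})\le\mathcal L(u_k)-\frac\eta2\|g_k\|^2$, we obtain $\|u_k-u(k\eta)\|^2\le\eta\mathcal L(0)$.

Put $\mathcal M(t)=\inf_v[\mathcal L(v)+\|v\|_H^2/t]$. For gradient descent with this step it is standard that $\|g_k\|$ is nonincreasing and that $\mathcal L(u_k)\le\mathcal M(k\eta)$. With the descent inequality and (F2), both $\|g_k\|^2$ and $\|\nabla\mathcal L(u(t))\|^2$ are therefore $O(\mathcal M(t)/t)$ at $t=k\eta$, $k\ge2$. By convexity,
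$$|\mathcal L(u_k)-\mathcal L(u(t))|\lesssim\sqrt{\mathcal L(0)\,\mathcal M(t)/t}.$$
Testing with $f^\varepsilon$ from Section C.3, or with $\varepsilon^{\beta/2}f^\varepsilon$ from Section D.3, shows that $\mathbb E\mathcal M(t)=O(t^{-\xi})$. By the Cauchy–Schwarz inequality, the difference of the losses has mean $O(t^{-(1+\xi)/2})$. This is $o(t^{-\xi})$ because $\xi<1$. ∎
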